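# Linear Exponential Quadratic Gaussian Covariance Steering: Global Existence and Its Sharp Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cherian, Isik and Halder proved that the boundary value problem of linear exponential quadratic Gaussian (LEQG) covariance steering has a locally unique solution when the risk-sensitivity parameter $\theta$ is near zero. They conjectured that this solution extends to all $\theta$. We settle the question. For matched noise and input channels, a solution exists for all problem data if and only if $-1\le\theta\le1$, and it is unique for all problem data if and only if $\theta=0$. Existence on $[-1,1]$ also holds when the noise channel is merely dominated by the input channel. The local branch lies in a connected set of solutions that spans this interval, but it need not extend as a continuous function of $\theta$.

## I. Introduction

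Let the state $x_t\in\mathbb R^n$ be driven by an input $u_t$ and a standard Wiener process $w_t$ on $[0,1]$, and put
$$C:=\frac12\int_0^1\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)\,dt. \tag{1}$$
The LEQG covariance steering problem of Cherian, Isik and Halder [1] is to minimize, over finite-energy state feedbacks,
$$\tfrac1\theta\log\mathbb E\,e^{\theta C}\quad\text{subject to}\quad dx_t=(A_tx_t+B_tu_t)\,dt+F_t\,dw_t,\quad x_0\sim\mathcal N(0,\Sigma_0),\quad x_1\sim\mathcal N(0,\Sigma_1). \tag{2}$$
Positive $\theta$ models risk aversion and negative $\theta$ models risk seeking. At $\theta=0$ the objective is read as $\mathbb E\,C$. We write
$$N_t:=B_tR_t^{-1}B_t^\top,\qquad D_t:=F_tF_t^\top,$$
and call the channels *matched* if $D_t=N_t$. Our subject is the boundary value problem that [1] associates with (2), under the hypotheses used there.

**Assumptions.**

- **A1.** $A_t,B_t,F_t$ are continuous, and $(A_t,B_t)$ is uniformly controllable. As in [4], this means that its Gramian over every subinterval of $[0,1]$ is nonsingular.
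- **A2.** $Q_t\succeq0$ and $R_t\succ0$ are continuous.
- **A3.** $\Sigma_0,\Sigma_1\succ0$.

**Related Works.** The LEQG regulator with a terminal cost is due to Jacobson [2]. For $\theta=0$ and matched channels, Chen, Georgiou and Pavon solved the steering problem in closed form [3], [4]. Liu and Tsiotras [5] treated unmatched channels at $\theta=0$ through the map from the initial Riccati matrix to the terminal covariance. We use the same map. A related problem for zero-sum games is studied in [6].

Two results are known to us for $\theta\ne0$. Theorem 1 of [1] gives, for matched channels, a locally unique $\mathcal C^1$ branch of solutions on an unspecified interval around $\theta=0$. Section V of [1] conjectures that the branch extends to every finite interval. Behjoo [7, Sec. V] solves the isotropic case for every $\theta<1$. There $A_t=0$, $\Sigma_0=I$, and $N_t=D_t$ and $Q_t$ are constant multiples of $I$, so that the problem reduces to scalar monotone equations. General data admit no such reduction, and we show that they behave differently.

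**Contributions.** We

- prove existence for every $\theta\in[-1,1]$, in every dimension and for all endpoint covariances, assuming only $D_t\preceq N_t$, and strengthen local uniqueness near $\theta=0$ to uniqueness among all solutions (Theorem 1);
- show that neither endpoint of $[-1,1]$ can be improved (Theorem 2);
- show that uniqueness, and continuation of the branch, can fail at any prescribed $\theta\neq0$ (Theorem 3).

**Notations and acronyms.** The real symmetric $n\times n$ matrices are denoted by $\mathbb S^n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Time subscripts are often dropped. BVP stands for boundary value problem, and STM for state transition matrix.

## II. Main Results

### A. The Boundary Value Problem

The BVP [1, eq. (6)] asks for $\Pi_t,\Sigma_t\in\mathbb S^n$, defined on all of $[0,1]$, such that
$$\begin{aligned}-\dot\Pi&=A^\top\Pi+\Pi A+Q-\Pi(N-\theta D)\Pi,\\ \dot\Sigma&=(A-N\Pi)\Sigma+\Sigma(A-N\Pi)^\top+D,\end{aligned} \tag{3}$$
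and $\Sigma_t$ takes the prescribed values $\Sigma_0,\Sigma_1$ at $t=0,1$. Then $\Sigma_t\succ0$ automatically, and $H:=\Sigma^{-1}-\Pi$ turns (3) into the coupled Riccati system [1, eq. (5)].

A solution gives the feedback $u=-R^{-1}B^\top\Pi x$. This is Jacobson's regulator for the terminal weight $\Pi_1$, and it meets both endpoint constraints in (2).

**Remark 1.** Like the proof of [1, Theorem 1], our results concern the solvability of (3). We do not use the assertion of [1, Proposition 1] that this feedback minimizes (2). Behjoo [7, Sec. III-B] points out that tuning a terminal weight and solving the constrained problem are different tasks, and a scalar example confirms this.

Take $A=Q=0$, $B=F=R=\theta=1$ and $\Sigma_0=\Sigma_1=\frac12$, so that $\Pi\equiv1$ solves (3). For $u=-k_tx$, Girsanov's theorem gives $\mathbb E\,e^C=\mathbb E_0\exp(-\int_0^1 k_tx_t\,dx_t)$, where $x$ is a Brownian motion under $\mathbb E_0$. At $k\equiv1$, weighting by this exponential gives $x_t$ the variance $(2+t-t^2)/3$. Hence the derivative of the objective in a smooth direction $\eta$ is $\frac13\int_0^1(1+t)\eta_t\,dt$. The derivative of the terminal variance is $-\int_0^1e^{2t-2}\eta_t\,dt$. These functionals are not proportional, so $k\equiv1$ is not a constrained minimizer.

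### B. Global Solution Structure

Let $\mathcal Y_\theta\subset\mathbb S^n$ be the open set of initial values $Y=\Pi_0$ for which the Riccati equation in (3) has a solution on $[0,1]$. For such $Y$, let $T_\theta(Y)$ be the covariance reached at $t=1$ from $\Sigma_0$. This map is smooth in $(\theta,Y)$. Solutions of (3) correspond to roots $Y\in\mathcal Y_\theta$ of
$$G(\theta,Y):=T_\theta(Y)^{-1}-\Sigma_1^{-1}=0, \tag{4}$$
which is the equation in [1, Theorem 1].

**Theorem 1 (Global existence).** *Assume A1–A3 and $D_t\preceq N_t$ for all $t$.*

*(i) Equation (4) has a solution for every $\theta\in[-1,1]$. The solution pairs $(\theta,Y)$ with $|\theta|\le1$ form a compact set, and one of its connected components projects onto $[-1,1]$.*

*(ii) For fixed $\theta\in[-1,1]$ and $\Sigma_0$, the number of solutions is finite and odd for almost every $\Sigma_1$.*

*(iii) There is $\theta_0>0$, depending on the data, such that for $|\theta|<\theta_0$ the solution is unique in all of $\mathcal Y_\theta$ and is a $\mathcal C^1$ function of $\theta$.*

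By (iii), in the matched case the component in (i) contains the branch of [1] near $\theta=0$. The BVP is invariant under $(\Sigma,D,\theta)\mapsto(\lambda\Sigma,\lambda D,\theta/\lambda)$ for $\lambda>0$. So a solution exists for every $\theta\ne0$ with $|\theta|D_t\preceq N_t$.

**Theorem 2 (Sharpness).** *Consider matched channels.*

*(i) Let $\theta>1$. For every system satisfying A1–A2 there is $\delta>0$ such that (4) has no solution when $\det\Sigma_1<\delta$, whatever $\Sigma_0$ is.*

*(ii) Let $\theta<-1$. There is a system satisfying A1–A2, with $n=2$ and $A=Q=0$, such that for every $\Sigma_0\succ0$ equation (4) has no solution for some $\Sigma_1\succ0$.*

**Theorem 3 (Nonuniqueness and failure of continuation).** *Fix $\theta_*\ne0$. Each of the following occurs for some matched-channel data with $n=2$ satisfying A1–A3.*

*(i) At $\theta=\theta_*$, equation (4) has at least two solutions, and at least three if $|\theta_*|\le1$.*

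*(ii) No continuous $h$ satisfies $h(\theta)\in\mathcal Y_\theta$ and $G(\theta,h(\theta))=0$ on the closed interval between $0$ and $\theta_*$.*

## III. Proofs and Auxiliary Results

The argument for Theorem 1 has the following structure.
$$\text{Lemma 1 (eigenvalues of }\Sigma\Pi)\ \longrightarrow\ \text{Propositions 1, 2 (a priori bounds)}\ \longrightarrow\ \text{Theorem 1}.$$
Theorem 2(i) is proved at the end of this section. The remaining statements are proved by the examples in Sec. IV.

Changing coordinates by the STM of $A_t$ preserves the form of (3) and all hypotheses, so we take $A=0$. With $S:=N-\theta D$, the equations become
$$\dot\Pi=-Q+\Pi S\Pi,\qquad \dot\Sigma=-N\Pi\Sigma-\Sigma\Pi N+D, \tag{5}$$
and A1 says that $W_{s,t}:=\int_s^tN\succ0$ for $s<t$. If $\Psi(t,s)$ is the STM of $-N\Pi$, then
$$\Sigma_t=\Psi(t,s)\Sigma_s\Psi(t,s)^\top+\int_s^t\Psi(t,r)D_r\Psi(t,r)^\top dr. \tag{6}$$
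Along a path $\dot x=Sp$ with $p$ constant, completing the square gives
$$\tfrac{d}{dt}\,x^\top\Pi x=-x^\top Qx+(\Pi x+p)^\top S(\Pi x+p)-p^\top Sp. \tag{7}$$

The letter $K$ denotes positive constants that do not depend on the solution and may change from line to line. Through the proof of Theorem 1 we assume $0\preceq D\preceq N$ and $|\theta|\le1$. Then $S\succeq0$, so $\dot\Pi\succeq-Q$ and
$$\Pi_0-KI\preceq\Pi_t\preceq\Pi_1+KI. \tag{8}$$

Define $E_t$ by $\dot E=(-N\Pi+\frac12D\Sigma^{-1})E$ and $E_0=\Sigma_0^{1/2}$. Then $EE^\top=\Sigma$, since both sides solve the same linear equation. Set
$$M:=E^\top\Pi E,\quad\tilde Q:=E^\top QE,\quad\tilde N:=E^{-1}NE^{-\top},\quad\tilde D:=E^{-1}DE^{-\top}.$$
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M$, which are also those of $\Sigma\Pi$.

**Lemma 1.** *Along any solution of (5),*
$$\dot M=-\tilde Q-M(\tilde N+\theta\tilde D)M+\tfrac12(\tilde DM+M\tilde D). \tag{9}$$
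*Moreover, for $s\le t$ and every $i$:*

*(a) if $\mu_i(s)<0$, then $\mu_i(t)\le\mu_i(s)$;*

*(b) if $\theta\ge0$, then $\mu_i(t)\le\max\{\mu_i(s),1\}$.*

*Proof.* Equation (9) follows from (5) and $E^{-1}\dot E=-\tilde NM+\frac12\tilde D$. The $\mu_i$ are Lipschitz, and for almost every $t$ one has $\dot\mu_i=v^\top\dot Mv$ for some unit eigenvector $v$ of $\mu_i$ [8, Ch. II, §§5–6]. Hence
$$\dot\mu_i\le-\mu_i^2\,v^\top(\tilde N+\theta\tilde D)v+\mu_i\,v^\top\tilde Dv.$$
Since $\tilde N+\theta\tilde D\succeq0$, the right side is nonpositive when $\mu_i\le0$. If $\theta\ge0$, it is also nonpositive when $\mu_i\ge1$, because $\tilde D\preceq\tilde N$. ∎

**Proposition 1.** *For $\theta\in[-1,\frac12]$, every solution of the BVP satisfies $\max_t\|\Pi_t\|\le K$. The constant depends only on $\Sigma_0$, $\Sigma_1$ and upper bounds for $\|N_t\|$, $\|Q_t\|$ and $\|W_{0,1}^{-1}\|$.*

*Proof.* Here $\frac12N\preceq S\preceq2N$. Given $z\in\mathbb R^n$, take $p=(\int_0^1S)^{-1}z$. Integrate (7) along the path from $-z$ to $0$, and along the path from $0$ to $z$. This gives $\Pi_0\preceq KI$ and $\Pi_1\succeq-KI$. By Lemma 1(a), $\mu_n(0)\ge\min\{0,\mu_n(1)\}\ge-K$. Therefore $\|\Pi_0\|\le K$.

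It remains to bound $\Pi_1$ from above. Put $Z_t:=(1+\|\Pi_0\|)I+\int_0^tQ$ and $\hat\Pi:=\Pi+Z$. The derivative of $\hat\Pi$ is $\Pi S\Pi\succeq0$, so $\hat\Pi\succeq I$, and
$$\tfrac d{dt}\log\det\hat\Pi=\operatorname{tr}\big(S(\hat\Pi-2Z+Z\hat\Pi^{-1}Z)\big)\ge\operatorname{tr}(S\hat\Pi)-K.$$
Taking the trace in (9) gives $\frac d{dt}\operatorname{tr}(\Sigma\Pi)\le\operatorname{tr}(D\Pi)\le2\operatorname{tr}(S\hat\Pi)$. Integrating the two inequalities, we obtain
$$\operatorname{tr}(\Sigma_1\hat\Pi_1)\le K+2\log\det\hat\Pi_1.$$
The left side is at least $\lambda_{\min}(\Sigma_1)\|\hat\Pi_1\|$, and the right side is at most $K+2n\log\|\hat\Pi_1\|$. So $\|\hat\Pi_1\|\le K$, and (8) finishes the proof. ∎

This argument breaks down as $\theta\uparrow1$, where $S$ may vanish. The next estimate is uniform up to that endpoint.

**Proposition 2.** *For $\theta\in[0,1]$, every solution of the BVP satisfies $\max_t\|\Pi_t\|\le K$. The constant depends only on $\Sigma_0$, $\Sigma_1$, the function $N$ and an upper bound for $\|Q_t\|$.*

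*Proof.* Define
$$L:=(I+M^2)^{1/2},\qquad \Gamma:=E^{-\top}LE^{-1},\qquad \Lambda(t):=\sum_if(\mu_i(t)),\qquad f:=\operatorname{arsinh}.$$
Then $-\Gamma\preceq\Pi\preceq\Gamma$. We show that $\Gamma$ changes by at most a bounded factor over an initial interval of definite length, and then use controllability on that interval to bound $\Gamma_0$.

*Step 1: $\Lambda(0)-\Lambda(t)\le K$ for all $t$.* By Ostrowski's theorem [9, Thm. 4.5.9], $\mu_i$ equals the $i$th eigenvalue of $\Pi$ times a factor in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. The function $f$ is increasing and $1$-Lipschitz, and $|f(kx)-f(x)|\le|\log k|$ for $k>0$. Since $\Pi_1\succeq\Pi_0-KI$, it follows that $\Lambda(1)\ge\Lambda(0)-K$. Lemma 1 gives $f(\mu_i(1))\le f(\mu_i(t))+f(1)$, so $\Lambda(t)\ge\Lambda(1)-nf(1)$.

*Step 2: an integral bound.* We have $\dot\Lambda=\operatorname{tr}(L^{-1}\dot M)$. Use (9), together with $M^2L^{-1}\succeq L-I$, $ML^{-1}\preceq I$ and $0\preceq\tilde D\preceq\tilde N$, to get
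$$\dot\Lambda\le-\operatorname{tr}(Q\Gamma^{-1})-\operatorname{tr}(N\Gamma)+2\operatorname{tr}(N\Sigma^{-1}).$$
Let $\tau\in(0,1]$ be the largest time with $\int_0^\tau\operatorname{tr}(N\Sigma^{-1})\le1$. Step 1 then yields
$$\int_0^\tau\big(\operatorname{tr}(N\Gamma)+\operatorname{tr}(Q\Gamma^{-1})\big)\,dt\le K. \tag{10}$$

*Step 3: $\Gamma_t$ is comparable to $\Gamma_0$ on $[0,\tau]$.* The matrix $\Gamma$ is the positive definite solution of $\Gamma\Sigma\Gamma=\Sigma^{-1}+\Pi\Sigma\Pi$. Fix a time, and make a constant change of coordinates so that at this time $\Sigma=I$ and $\Pi=\operatorname{diag}(\mu_i)$. Then $\Gamma=\operatorname{diag}(l_i)$ with $l_i=(1+\mu_i^2)^{1/2}$. Differentiating the identity gives
$$(l_i+l_j)\dot\Gamma_{ij}=(\mu_i\mu_j-1-l_il_j)\dot\Sigma_{ij}+(\mu_i+\mu_j)\dot\Pi_{ij}.$$
By (5), $\dot\Sigma_{ij}=D_{ij}-(\mu_i+\mu_j)N_{ij}$ and $\dot\Pi_{ij}=-Q_{ij}+\mu_i\mu_jS_{ij}$. Since $|\mu_i\mu_j-1|\le l_il_j$, we get
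$$|\dot\Gamma_{ij}|\le l_il_j\big(|D_{ij}|+2|N_{ij}|+|S_{ij}|\big)+|Q_{ij}|.$$
Both $D$ and $S$ lie between $0$ and $N$, and the Frobenius norm of a positive semidefinite matrix is at most its trace. Hence
$$\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F\le4\operatorname{tr}(N\Gamma)+\operatorname{tr}(Q\Gamma^{-1}).$$
This inequality does not depend on the coordinates. With (10), it gives $K^{-1}\Gamma_0\preceq\Gamma_t\preceq K\Gamma_0$ on $[0,\tau]$. Putting $b_t:=\|\Gamma_0^{1/2}N_t^{1/2}\|_F$, we conclude that
$$\int_0^\tau b_t^2\,dt\le K,\qquad\|N_s^{1/2}\Pi_sN_t^{1/2}\|\le Kb_sb_t\quad(s,t\le\tau). \tag{11}$$

*Step 4: $\tau$ is bounded below.* Put $z_t:=\|\Psi(t,0)^{-1}N_t^{1/2}\|_F$ and $y_t:=\int_0^tz_sb_s\,ds$. From
$$\Psi(t,0)^{-1}=I+\int_0^t\Psi(s,0)^{-1}N_s\Pi_s\,ds$$
and (11), we get $z_t\le K+Kb_ty_t$. Thus $\dot y\le Kb+Kb^2y$. The Gronwall and Cauchy–Schwarz inequalities give $y\le K\sqrt\tau$ on $[0,\tau]$, and so $\int_0^\tau z^2\le K\tau$.

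By (6), $\operatorname{tr}(N\Sigma^{-1})\le Kz^2$. If $\tau<1$, the definition of $\tau$ therefore gives $1\le K\tau$. In all cases $\tau\ge\tau_0$, for a constant $\tau_0>0$.

Now (11) gives $\operatorname{tr}(\Gamma_0W_{0,\tau_0})\le K$. Since $W_{0,\tau_0}\succ0$, this bounds $\Gamma_0$, and hence $\Pi_0$. Lemma 1(b) bounds $\Pi_1$ from above, and (8) finishes the proof. ∎

We use the following form of the Leray–Schauder continuation theorem [10], [11]. Let $\mathcal O$ be relatively open in $[a,b]\times\mathbb R^k$, and let $\Phi:\mathcal O\to\mathbb R^k$ be continuous with compact zero set. Then the Brouwer degree of $\Phi(\lambda,\cdot)$ at $0$ does not depend on $\lambda$. If it is nonzero, a connected component of the zero set meets both $\lambda=a$ and $\lambda=b$.

*Proof of Theorem 1.* (i) Replace $(D,Q)$ by $(\sigma D,\sigma Q)$, with $\sigma\in[0,1]$. Propositions 1 and 2 bound $\Pi$ uniformly for $(\theta,\sigma)\in[-1,1]\times[0,1]$. By (5), (6) and the Arzelà–Ascoli theorem, the set of solution triples $(\theta,\sigma,Y)$ is compact. So the degree of $T_\theta-\Sigma_1$ does not depend on $(\theta,\sigma)$.

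At $\sigma=0$ we have $\Pi_t=Y(I-W_{0,t}Y)^{-1}$. This exists on $[0,1]$ exactly when $Y\prec W^{-1}$, where $W:=W_{0,1}$. The terminal covariance is
$$W(W^{-1}-Y)\Sigma_0(W^{-1}-Y)W.$$
The map $V\mapsto V\Sigma_0V$ is a diffeomorphism of the positive definite cone, since congruence by $\Sigma_0^{1/2}$ turns it into squaring. The degree is therefore $\pm1$. The continuation theorem, applied in $\theta$ at $\sigma=1$, proves (i).

(ii) By Sard's theorem, almost every $\Sigma_1$ is a regular value of $T_\theta$. Its preimage is compact and discrete, hence finite. The signs of the Jacobians at these points sum to $\pm1$, so their number is odd.

(iii) Take two solutions with the same $\theta$. Denote the differences of their $\Pi$ and $\Sigma$ components by $\Delta$ and $\Xi$, and the averages by $\bar\Pi$ and $\bar\Sigma$. Then $\Xi_0=\Xi_1=0$, and
$$\dot\Delta=\Delta S\bar\Pi+\bar\Pi S\Delta,\qquad\dot\Xi=-N(\bar\Pi\Xi+\Delta\bar\Sigma)-(\Xi\bar\Pi+\bar\Sigma\Delta)N. \tag{12}$$
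Integrating the derivative of $\operatorname{tr}(\Delta\Xi)$ gives
$$\int_0^1\operatorname{tr}(\Delta N\Delta\bar\Sigma)\,dt=-\theta\int_0^1\operatorname{tr}(\Delta D\bar\Pi\Xi)\,dt. \tag{13}$$

The a priori bounds and (6) give $\|\bar\Pi\|\le K$ and $K^{-1}I\preceq\bar\Sigma\preceq KI$, uniformly in $|\theta|\le1$. Let $e^2:=\int_0^1\|N^{1/2}\Delta\|_F^2$. By (12), $\max_t\|\Xi_t\|\le Ke$. Also $\|D\Delta\|_F\le K\|N^{1/2}\Delta\|_F$. So (13) implies $e^2\le K|\theta|e^2$.

For $|\theta|<\theta_0:=\min\{1,1/K\}$, this forces $N\Delta=D\Delta=0$. Then $\Delta$ is constant by (12). Hence $W_{0,1}\Delta=0$, and $\Delta=0$.

The variational equations at a solution also have the form (12). The same argument therefore shows that the Jacobian of $T_\theta$ is nonsingular there, and the implicit function theorem gives the $\mathcal C^1$ dependence. ∎

*Proof of Theorem 2(i).* Now $S=-(\theta-1)N$, so (7) gives $\frac d{dt}x^\top\Pi x\le(\theta-1)p^\top Np$. Apply this to the path from $0$ to $z$ on $[0,t]$, and to the path from $z$ to $0$ on $[t,1]$. The result is
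$$-W_{t,1}^{-1}\preceq(\theta-1)\Pi_t\preceq W_{0,t}^{-1}\qquad(0<t<1). \tag{14}$$
Thus $\|\Pi_t\|\le K$ on $[\frac13,\frac23]$. In this proof, $K$ does not depend on $\Sigma_0$ or $\Sigma_1$.

Given $z$, put $p:=W_{1/3,2/3}^{-1}z$ and $x_t:=W_{1/3,t}\,p$. Since $\dot x=-N\Pi x+N(p+\Pi x)$, we have
$$z=\int_{1/3}^{2/3}\Psi(\tfrac23,s)N_s(p+\Pi_sx_s)\,ds.$$
Take the inner product with $z$. Cauchy–Schwarz and (6) give $|z|^2\le K|z|(z^\top\Sigma_{2/3}z)^{1/2}$, and so $\Sigma_{2/3}\succeq K^{-1}I$. By (6), Liouville's formula and the upper bound in (14),
$$\det\Sigma_1\ge\exp\Big(-2\int_{2/3}^1\operatorname{tr}(N\Pi)\,dt\Big)\det\Sigma_{2/3}\ge K^{-1}.\qquad∎$$

## IV. Examples

Both examples have $n=2$, $A=0$, $R=I$ and $B_t=F_t=N_t^{1/2}$. Given constant pairs $(N^{(j)},Q^{(j)})$ for $j=1,2,3$, set
$$(N_t,Q_t):=6\sin^2(3\pi t)\,(N^{(j)},Q^{(j)})\qquad\text{on the $j$th third of }[0,1].$$
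Assumptions A1–A2 hold whenever all $N^{(j)}\succ0$ and $Q^{(j)}\succeq0$. A change of time turns (5) into three *stages* of unit length with constant coefficients. Below, $t\in[0,1]$ is the time within a stage, and auxiliary symbols are local to each subsection.

### A. Several Solutions, and a Branch That Does Not Continue

For $m,\nu>0$ and $\varepsilon\ge0$, put $q:=\nu m$ and $\mathbf 1:=(1,1)^\top$. Take the stages
$$(e_1e_1^\top+\varepsilon I,\ 0),\qquad(\varepsilon I,\ q\mathbf 1\mathbf 1^\top),\qquad(e_2e_2^\top+\varepsilon I,\ 0),$$
and the covariances
$$\Sigma_0=2\begin{bmatrix}1+m^2&m\\m&1\end{bmatrix},\qquad\Sigma_1=2I.$$
We first reduce the case $\varepsilon=0$ to a scalar equation. We then pass to $\varepsilon>0$, where A1 holds.

Let $\varepsilon=0$ and $\kappa:=1-\theta$. Write the value of $\Pi$ at the end of stage 1 as $\begin{bmatrix}a&s\\s&d+q\end{bmatrix}$. During stage 1 the first row of $\Pi$ is $(a,s)/(1+\kappa a(1-t))$. During stage 3 its second row is $(s-q,d)/(1-\kappa dt)$. So $\Pi$ stays finite exactly when $1+\kappa a>0$ and $1-\kappa d>0$.

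In place of $a$ and $d$ we use
$$z:=(1+\kappa a)^{1/\kappa},\qquad y:=(1-\kappa d)^{1/\kappa},$$
read as $e^a$ and $e^{-d}$ if $\kappa=0$. Both range over $(0,\infty)$. Define
$$\omega(z):=\int_0^1(1-t+tz)^{-\theta}\,dt,$$
so that $a=(z-1)\omega(z)$ and $d=(1-y)\omega(y)$. The function $\omega$ is identically $1$ for $\theta=0$. It is strictly decreasing for $\theta>0$ and strictly increasing for $\theta<0$.

Write the state as $(\xi_1,\xi_2)$. Stage 2 leaves it fixed. Stages 1 and 3 each change one coordinate:
$$\xi_1\mapsto\frac1z\Big(\xi_1-\frac{s\,\xi_2}{\omega(z)}\Big)+\text{noise},\qquad\xi_2\mapsto y\,\xi_2-\frac{(s-q)\,\xi_1}{\omega(y)}+\text{noise}.$$
The two noise variances $v(z)$ and $\tilde v(y)$ are smooth, with $v(1)=\tilde v(1)=1$. The diagonal feedback gains increase with $a$ and $d$, so $v$ is decreasing and $\tilde v$ is increasing.

For a solution of the BVP, the covariance between the stages must be $2\begin{bmatrix}1&c\\c&1\end{bmatrix}$ with $|c|<1$. Matching conditional variances and regression coefficients shows that the BVP is equivalent to
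$$\begin{aligned}2z^{-2}+v(z)&=2(1-c^2),&\qquad s&=(m-cz)\,\omega(z),\\ 2(1-c^2)y^2+\tilde v(y)&=2,&s-q&=cy\,\omega(y).\end{aligned} \tag{15}$$
Eliminating $s$ gives
$$m\big(\omega(z)-\nu\big)=ck,\qquad k:=z\omega(z)+y\omega(y)>0. \tag{16}$$

For every $\theta$ and $|c|\le\frac12$, the equations on the left of (15) have unique roots $z(\theta,c)>1$ and $y(\theta,c)>0$. These roots are smooth, even in $c$, and independent of $m$ and $\nu$. Moreover, $z$ increases strictly with $|c|$. Put $\Omega(\theta,c):=\omega(z(\theta,c))$.

*Proof of Theorem 3.* (i) Choose $\nu$ strictly between the distinct numbers $\Omega(\theta_*,0)$ and $\Omega(\theta_*,\frac12)$. For large $m$, the difference of the two sides of (16) has one sign at $c=0$ and the opposite sign at $c=\pm\frac12$. This gives two solutions.

The same elimination applies to any $\Sigma_1$ near $2I$ and depends continuously on $\Sigma_1$, so both sign changes persist. By Sard's theorem we may choose such a $\Sigma_1$ to be a regular value of $T_{\theta_*}$. By the implicit function theorem, both solutions then persist for small $\varepsilon>0$ and all nearby $\Sigma_1$. If $|\theta_*|\le1$, Theorem 1(ii) supplies a third solution for almost all of these $\Sigma_1$.

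(ii) Suppose $\theta_*>0$. It suffices to prove the claim with $\theta_*$ replaced by a smaller positive number. Since
$$\partial_\theta\Omega(0,0)=-\int_0^1\log\big(1-t+tz(0,0)\big)\,dt<0,$$
we may assume that $\theta_*\le\frac12$ and that $\Omega(\cdot,0)$ decreases strictly on $[0,\theta_*]$. Put $\nu:=\Omega(\theta_*/2,0)<1$. For $\varepsilon=0$ and a fixed large $m$, equation (16) gives four facts.

- (a) At $\theta=0$, every solution has $c>0$, because $\omega=1>\nu$.
- (b) At $\theta=\theta_*$, every solution has $c<-\frac12$. Indeed, (15) forces $z\ge z(\theta_*,0)$, so $\omega(z)\le\Omega(\theta_*,0)<\nu$. This excludes $c\ge0$, and large $m$ excludes $-\frac12\le c\le0$.
- (c) For $\theta\in[0,\theta_*]$, the value $c=0$ occurs only at $\theta=\theta_*/2$.
- (d) For $\theta\in[\theta_*/2,\theta_*]$, the value $c=-\frac12$ does not occur. Indeed, $\Omega(\theta,\frac12)<\Omega(\theta,0)\le\nu$ on this compact interval, and $m$ is large.

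Suppose that continuous branches on $[0,\theta_*]$ exist for a sequence $\varepsilon\downarrow0$. Along each branch, let $c$ be half the off-diagonal entry of $\Sigma$ at the end of stage 1. Since $W_{0,1}\succeq I$, Proposition 1 bounds these solutions uniformly. So any sequence of them with $\varepsilon\to0$ has a subsequence converging to a solution with $\varepsilon=0$.

By (a) and (b), for small $\varepsilon$ the continuous function $c$ starts positive and ends below $-\frac12$. It therefore takes the value $0$, and later the value $-\frac12$. Passing to the limit contradicts (c) and (d). Hence no continuous branch exists for small $\varepsilon>0$.

For $\theta_*<0$ the same choice gives $\nu>1$. The inequalities for $\omega$ and $\Omega$ reverse, and the argument applies with $-c$ in place of $c$. ∎

### B. Nonexistence for $\theta<-1$

Put $g:=1/(1-\theta)\in(0,\frac12)$. For matrices $0\prec X_-\prec I\prec X_+$, to be chosen below, define
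$$L_1:=(X_+-I)^{-1/2},\qquad L_3:=(X_-^{-1}-I)^{-1/2}.$$
Take the stages $(L_1^2,0)$, $(I,0)$ and $(L_3^2,0)$. The matrix $P:=\Pi/g$ obeys $\dot P=PNP$.

In a stage with $N=I$, we have $P_t=P_0(I-tP_0)^{-1}$. This stays finite exactly when $Z:=I-P_0\succ0$. In that case $P_1=Z^{-1}-I$, the closed-loop STM is $(I-tP_0)^g$, and the covariance changes by
$$\Sigma\mapsto Z^g\big(\Sigma+\psi(Z)\big)Z^g=Z^g\Sigma Z^g+\psi(Z^{-1}),\qquad\psi(Z):=\int_0^1\big((1-t)I+tZ\big)^{-2g}dt. \tag{17}$$
Stages 1 and 3 take this form in the coordinates $L_1^{-1}x$ and $L_3^{-1}x$.

Let $X$ be the value of $Z$ for stage 2. Its values for stages 1 and 3 are then $U^{-1}$ and $V$, where
$$U:=L_1(X_+-X)L_1,\qquad V:=L_3(X_-^{-1}-X^{-1})L_3.$$
So the Riccati solutions on the whole horizon correspond to the matrices $X$ with $X_-\prec X\prec X_+$.

Put $\mathcal T:=L_3^{-1}X^gL_1$. Applying (17) three times shows that the terminal covariance is $L_3V^g\Theta V^gL_3$, where
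$$\begin{aligned}\Theta&:=\mathcal TU^{-g}L_1^{-1}\Sigma_0L_1^{-1}U^{-g}\mathcal T^\top+\Theta_0,\\ \Theta_0&:=\mathcal T\psi(U)\mathcal T^\top+L_3^{-1}\psi(X^{-1})L_3^{-1}+\psi(V).\end{aligned} \tag{18}$$
The matrices $\mathcal T^{\pm1}$, $U$ and $V$ are bounded and extend continuously to $X_-\preceq X\preceq X_+$. Since $\psi\preceq(1-2g)^{-1}I$ and $V$ is bounded, we have $K^{-1}I\preceq\Theta_0\preceq KI$ uniformly in $X$.

**Lemma 2.** *One can choose $X_\pm$, a unit vector $c_*$ and $\varepsilon_0>0$ with the following property. If $X_-\preceq X\preceq X_+$, $0\ne u\in\ker U$ and $0<|V^gc_*|\le\varepsilon_0$, then $c_*^\top V^g\mathcal Tu\ne0$.*

*Proof.* *Step 1: the set where $U$ is singular.* Let $\Delta:=X_+-X_-$, and let $J$ be the rotation by $\pi/2$. Put $c(\alpha):=(\cos\alpha,\sin\alpha)^\top$ and $r:=X_-^{-1}L_3c(\alpha)$. The matrices $X_-\preceq X\preceq X_+$ with $U$ singular are exactly
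$$X(\alpha,\tau):=X_+-(1-\tau)\frac{\Delta rr^\top\Delta}{r^\top\Delta r},\qquad0\le\tau\le1.$$
For $\tau<1$, the line $\mathcal T\ker U$ is spanned by $w(\alpha,\tau):=L_3^{-1}X^gJ\Delta r$.

Since $\det(X-X_-)=\tau\det\Delta$, the matrix $V$ is singular exactly when $\tau=0$. In that case $Xr=X_-r$, and $\ker V$ is spanned by $c(\alpha)=L_3^{-1}Xr$. Therefore $\det[c(\alpha),w(\alpha,0)]$ has the sign of
$$\chi(\alpha):=r^\top X(\alpha,0)^{1-g}\Delta r.$$

*Step 2: choosing $X_\pm$ so that $\chi$ takes both signs.* If $r$ is an eigenvector of $X_-$, then it is an eigenvector of $X(\alpha,0)$, and $\chi>0$.

To get a negative value, choose $\gamma\in(\frac12,1-g)$. This is possible precisely because $\theta<-1$. Put
$$X_\circ:=\operatorname{diag}(2,\tfrac12),\qquad r_\circ:=(2^{-\gamma-1},1)^\top,\qquad p:=X_\circ^\gamma r_\circ.$$
Then
$$p^\top(X_\circ-I)p=r_\circ^\top(X_\circ-X_\circ^2)r_\circ=\tfrac14-2^{-2\gamma-1}>0.$$
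So for large $\beta$ and small $\delta>0$, the matrices
$$X_+:=X_\circ+\beta(Jp)(Jp)^\top,\qquad X_-:=\delta X_\circ+(1-\delta)\frac{X_\circ r_\circ r_\circ^\top X_\circ}{r_\circ^\top X_\circ r_\circ}$$
satisfy $0\prec X_-\prec I\prec X_+$.

We have $\Delta r_\circ=\beta\langle Jp,r_\circ\rangle Jp$. When $r$ is parallel to $r_\circ$, it follows that $X(\alpha,0)=X_\circ$ and that $\chi$ has the sign of
$$\langle Jp,r_\circ\rangle\,\langle Jp,X_\circ^{1-g}r_\circ\rangle.$$
This product is negative, because $0<\gamma<1-g$ places the direction of $p$ strictly between those of $r_\circ$ and $X_\circ^{1-g}r_\circ$ in the positive quadrant.

*Step 3: choosing $c_*$.* Let $\varphi(\alpha)$ be a continuous determination of the oriented angle from $c(\alpha)$ to $w(\alpha,0)$. Both vectors change sign under $\alpha\mapsto\alpha+\pi$, so $\varphi(\alpha+\pi)-\varphi(\alpha)\in2\pi\mathbb Z$. This difference is unchanged if the exponent $g$ in $w$ is moved continuously to $1$. At that exponent $\chi=r^\top\Delta r>0$, so the difference is zero.

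Thus $\varphi$ is periodic and real analytic, and $\sin\varphi$ takes both signs by Step 2. Consequently $\varphi$ crosses some multiple of $\pi$ downward, at a point $\alpha_*$. Put $c_*:=c(\alpha_*)$. For $\alpha\ne\alpha_*$ near $\alpha_*$,
$$\tan\varphi(\alpha)\,\sin(\alpha_*-\alpha)>0. \tag{19}$$

*Step 4: the local sign.* Near $(\alpha_*,0)$, the smaller eigenvalue $\eta$ of $V$ satisfies $K^{-1}\tau\le\eta\le K\tau$. The larger eigenvalue $\bar\eta$ is smooth and positive. The corresponding unit eigenvectors are $c(\alpha)+O(\tau)$ and $Jc(\alpha)+O(\tau)$. Expanding in these eigenvectors, as $(\alpha,\tau)\to(\alpha_*,0)$,
$$\frac{c_*^\top V^gw(\alpha,\tau)}{c(\alpha)^\top w(\alpha,0)}=\eta^g\big(1+o(1)\big)+\bar\eta(\alpha,0)^g\tan\varphi(\alpha)\sin(\alpha_*-\alpha)+O(\tau).$$
Since $g<1$, the first term dominates the last. By (19), the expression is positive on a punctured neighborhood of $(\alpha_*,0)$.

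Finally, $X(\alpha_*,0)$ is the only point of the compact set in Step 1 at which $V^gc_*=0$. So for small $\varepsilon_0$, the condition $0<|V^gc_*|\le\varepsilon_0$ places $X$ in that punctured neighborhood. ∎

*Proof of Theorem 2(ii).* Use the system from Lemma 2. Fix $\Sigma_0$ and a small $\varepsilon>0$, and consider the targets
$$\Sigma_1^{(j)}:=L_3\big(\varepsilon^2c_*c_*^\top+j\,(Jc_*)(Jc_*)^\top\big)L_3,\qquad j=1,2,\dots$$
Suppose that each has a solution $X_j$. Along a subsequence, $X_j\to X$ with $X_-\preceq X\preceq X_+$. Let $U,V,\mathcal T$ refer to this limit, and put $y:=V^gc_*$. The terminal condition gives
$$\Theta_j^{-1}=V_j^gL_3\big(\Sigma_1^{(j)}\big)^{-1}L_3V_j^g\longrightarrow\varepsilon^{-2}yy^\top.$$
We compare this limit with (18). The constants below do not depend on $\varepsilon$.

- Since $\Theta_j\succeq K^{-1}I$, we have $|y|\le K\varepsilon$, which is at most $\varepsilon_0$ for small $\varepsilon$.
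- The limit of $\Theta_j^{-1}$ is singular, so $\Theta_j$ is unbounded. Hence $U$ has a kernel vector $u\ne0$.
- For small $\varepsilon$ we have $U\ne0$. Otherwise $X=X_+$, and $|y|$ would be a fixed positive number. So the largest eigenvalue of $U_j$ stays away from zero, and (18) bounds $\lambda_{\min}(\Theta_j)$ from above. Hence $y\ne0$.
- By (18), $\Theta_j^{-1}\preceq K\mathcal T_j^{-\top}U_j^{2g}\mathcal T_j^{-1}$. Passing to the limit and testing with $\mathcal Tu$ gives $y^\top\mathcal Tu=0$.

Together these statements contradict Lemma 2. So some $\Sigma_1^{(j)}$ has no solution. ∎

## V. Concluding Remarks

The existence part of [1, Theorem 1] holds on an interval that does not depend on the data, and for matched channels the largest such interval is $[-1,1]$. This covers the whole parameter range of the numerical example in [1]. The two endpoints arise from different sign conditions: $N-\theta D\succeq0$ in the Riccati equation (5), and $N+\theta D\succeq0$ in equation (9). The conjectured global $\mathcal C^1$ branch does not exist in general, even inside $[-1,1]$, so a numerical continuation method cannot rely on $\theta$ as its path parameter.

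Two questions remain open. The examples in Sec. IV are time-varying, and we have not determined which time-invariant systems have unique solutions. In view of Remark 1, the minimizers of (2) itself also require a separate analysis.
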